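# A SHORT PROOF OF THE AUGMENTED LAGRANGIAN REDUCTION OF GENERALIZED SEMI-INFINITE MIN-MAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Liu and Wang showed that a generalized semi-infinite min-max problem with continuous data and nonempty inner feasible sets is equivalent to a common semi-infinite min-max problem, provided one of two conditions holds at the points concerned. The first condition characterizes exactness of an augmented Lagrangian. The second combines second-order sufficiency, for a multiplier shared by all inner maximizers, with two boundedness requirements, and they handle it by quoting a global saddle point theorem. We give a short, self-contained proof of the equivalence under the same hypotheses. The saddle point theory is replaced by one tangent line inequality, used first at a fixed point and then at a point tending to zero. For continuously differentiable data and a compact index set, we also recover their first-order optimality condition.

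AMS Mathematics Subject Classification: 90C34; 49M30.

*Key words and phrases*: Generalized semi-infinite min-max programming, augmented Lagrangian functions, exactness, second-order sufficient conditions

## 1. Introduction

Let $\phi:R^n\times R^m\to R$, $f:R^n\times R^m\to R^{r_1}$ and $g:R^m\to R^{r_2}$ be given. This paper concerns the problem

$$(P)\qquad \min_{x\in R^n}\psi(x),\qquad \psi(x)=\sup_{y\in Z(x)}\phi(x,y),$$

in which

$$Y=\{y\in R^m\mid g(y)\le0\},\qquad Z(x)=\{y\in Y\mid f(x,y)\le0\}.$$

Vector inequalities are read componentwise. The components of $f$ are $f^k$, $k\in\mathbf r_1=\{1,\dots,r_1\}$, and $e_k$ is the $k$th unit vector of $R^{r_1}$.

Moving the constraint $f(x,y)\le0$ into the objective turns (P) into a common semi-infinite problem, whose index set $Y$ does not depend on $x$. This was done with an exact penalty function in [11] and with Rockafellar's augmented Lagrangian [9] in [8]. Zhang, Liu and Wang [15] used a wider class of augmented Lagrangians from [12]; see also [14]. They proved that the reduction is valid under a necessary and sufficient Condition (A), and also under a more practical Condition (B).

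The hard part of their result is exactness under Condition (B), which they deduce from a global saddle point theorem of Wang and Li [13]. The usual route to such theorems has two stages. First, a second-order analysis of the augmented Lagrangian gives a local saddle point. For this stage see [4, 9, 12], and see [6, 7] for treatments of the quadratic case by second subderivatives. A separate theorem then passes from local to global saddle points. Dolgopolik's localization principle [3, 4] is a general form of that stage.

In this paper we bound the augmented Lagrangian by ordinary Lagrangians with shifted multipliers (Lemma 1), and then work with those alone. If exactness fails, there is a sequence of points at which it fails. Fixed shifts force a subsequence to converge to an inner maximizer. Vanishing shifts force its limiting direction into the critical cone, which contradicts second-order sufficiency. The argument needs no local saddle point theorem, no piecewise formula for the augmented Lagrangian or its derivatives, no Finsler-type lemma, and no maximizers of penalized problems. As in [15], it does not assume strict complementarity, compactness of $Y$ or uniqueness of the inner maximizer.

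The ingredients are classical. Lemma 1 is a weak form of the conjugate representation of augmented Lagrangians (see [9] and [1, Chapter 5]). Normalized sequences are the standard tool for second-order sufficiency [5], and shifting multipliers on a small scale is related to the dual formulas for second subderivatives in [10, Chapter 13]. Our contribution is to obtain both the global and the local step from this one inequality. Our proofs of Theorems 1, 2 and 4 are shortened forms of the elementary arguments in [15].

Section 2 proves the two exactness theorems. Section 3 derives the equivalence and the optimality condition. Theorems 1–4 correspond to the theorems with the same numbers in [15], and their proofs use only elementary calculus.

## 2. Augmented Lagrangian function

As in [15], let $\theta:R\to R$ be convex and twice continuously differentiable, with

$$\theta(0)=\theta'(0)=0,\qquad \theta''(0)>0,\qquad \theta(s)/|s|\to+\infty\quad(|s|\to+\infty).$$

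Then $\theta'$ is nondecreasing and $\theta'(s)$ has the sign of $s$, so $0<\theta(s)<s\theta'(s)$ for $s\ne0$. Three facts follow.

- **(T1)** $\theta\ge0$, and $\theta$ is bounded away from zero outside each neighborhood of $0$.
- **(T2)** $\theta'$ maps $R$ onto $R$, since $|\theta'(s)|\ge\theta(s)/|s|$.
- **(T3)** For $u\ne0$, the function $c\mapsto\theta(cu)/c$ is strictly increasing on $(0,\infty)$, since its derivative is $(cu\,\theta'(cu)-\theta(cu))/c^2$.

For $\bar x=(x,\lambda,c)$ with $c>0$, put

$$\bar\phi(\bar x,y)=\phi(x,y)-\frac1c\sum_{k=1}^{r_1}\min_{\tau\ge cf^k(x,y)}\{\lambda_k\tau+\theta(\tau)\},\qquad \bar\psi(\bar x)=\sup_{y\in Y}\bar\phi(\bar x,y).\tag{1}$$

The substitution $\tau=cu_k$ gives

$$\bar\phi(\bar x,y)=\max_{u\ge f(x,y)}\Big\{\phi(x,y)-\sum_{k=1}^{r_1}\Big(\lambda_ku_k+\frac{\theta(cu_k)}c\Big)\Big\}.\tag{2}$$

The common semi-infinite problem associated with (P) is

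$$(P')\qquad \min\{\bar\psi(x,\lambda,c)\mid x\in R^n,\ \lambda\ge0,\ c>0\}.$$

We say that a pair $(\lambda,c)$ with $\lambda\ge0$ and $c>0$ is *exact at $x$* if $\bar\psi(x,\lambda,c)=\psi(x)$. The basic assumption of [15] is in force throughout.

**Assumption 1.** *The functions $\phi$, $f$ and $g$ are continuous, and $Z(x)\ne\emptyset$ for every $x\in R^n$.*

For $\tau\in R$, with the convention $\sup\emptyset=-\infty$, define

$$v(x,\tau)=\sup\{\phi(x,y)\mid y\in Y,\ f^k(x,y)\le\tau\ \text{ for all }k\in\mathbf r_1\},$$

$$h_{\bar x}(\tau)=v(x,\tau)-\sum_{k=1}^{r_1}\Big(\lambda_k\tau+\frac{\theta(c\tau)}c\Big).$$

Thus $h_{\bar x}(0)=v(x,0)=\psi(x)>-\infty$.

**Theorem 1.** *Under Assumption 1, $\bar\psi(\bar x)\ge h_{\bar x}(\tau)$ for all $\bar x$ and $\tau$. In particular, $\bar\psi(\bar x)\ge\psi(x)$. If $(\lambda,c)$ is exact at $x$, so is $(\lambda,c')$ for every $c'\ge c$.*

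*Proof.* Take $u=(\tau,\dots,\tau)$ in (2), and then the supremum over those $y\in Y$ with $f(x,y)\le u$. This gives the first inequality, and $\tau=0$ gives the second. The last claim follows because $\bar\psi$ is nonincreasing in $c$, by (2) and (T3). □

The first condition of [15] reads as follows in this notation.

**Condition (A)** at $x$. *There are $\bar\lambda\ge0$, $\bar c>0$ and a neighborhood $\Gamma(0)$ of zero such that, with $\bar x=(x,\bar\lambda,\bar c)$ and $N(\delta)=\{\tau\in R\mid h_{\bar x}(\tau)\ge\delta\}$:*

*(i) $h_{\bar x}(\tau)\le v(x,0)$ for all $\tau\in\Gamma(0)$;*

*(ii) for some $\delta_0<\bar\psi(\bar x)$, we have $\inf_{\tau\in N(\delta)}\theta(\tau)=0$ for all $\delta\in[\delta_0,\bar\psi(\bar x))$.*

**Theorem 2.** *Under Assumption 1, Condition (A) holds at $x$ if and only if there are $\bar\lambda\ge0$ and $\bar c>0$ such that $\psi(x)=\bar\psi(x,\bar\lambda,c)$ for all $c\ge\bar c$.*

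*Proof.* Suppose $(\bar\lambda,\bar c)$ is exact at $x$. Then $h_{\bar x}\le\bar\psi(\bar x)=h_{\bar x}(0)$. This gives (i). It also gives $0\in N(\delta)$ for every $\delta<\bar\psi(\bar x)$, and hence (ii).

Conversely, assume (A) and let $\delta\in[\delta_0,\bar\psi(\bar x))$. By (ii) and (T1), there is $\tau\in N(\delta)\cap\Gamma(0)$. By (i), $\delta\le h_{\bar x}(\tau)\le\psi(x)$. Letting $\delta\uparrow\bar\psi(\bar x)$ gives $\bar\psi(\bar x)\le\psi(x)$, and Theorem 1 finishes the proof. □

To state the second condition, let

$$L(x,y,\mu)=\phi(x,y)-\mu^\top f(x,y),\qquad \hat Y(x)=\{y\in Z(x)\mid\phi(x,y)=\psi(x)\}.$$

**Second-order sufficient conditions** at $(x,y^*,\lambda^*)$, where $y^*\in Z(x)$ and $\lambda^*\ge0$. *The functions $\phi$ and $f$ are twice continuously differentiable,*

$$\nabla_yL(x,y^*,\lambda^*)=0,\qquad \lambda_k^*f^k(x,y^*)=0\quad(k\in\mathbf r_1),$$

*and $d^\top\nabla^2_{yy}L(x,y^*,\lambda^*)d<0$ for every $d\ne0$ satisfying*

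$$\nabla_yf^k(x,y^*)^\top d=0\quad(k\in J),\qquad \nabla_yf^k(x,y^*)^\top d\le0\quad(k\in I\setminus J).\tag{3}$$

*Here $I=\{k\mid f^k(x,y^*)=0\}$ and $J=\{k\in I\mid\lambda_k^*>0\}$.*

**Condition (B)** at $x$.

*(i) $\sup_{y\in Y}\phi(x,y)<+\infty$.*

*(ii) $\hat Y(x)\ne\emptyset$, and there is $\lambda^*\ge0$ such that the second-order sufficient conditions hold at $(x,y^*,\lambda^*)$ for every $y^*\in\hat Y(x)$.*

*(iii) For some $\alpha_0>0$, the set*

$$S=\{y\in Y\mid \phi(x,y)\ge\psi(x)-\alpha_0,\ f^k(x,y)\le\alpha_0\ \text{ for all }k\in\mathbf r_1\}$$

*is bounded.*

For $s\in R^{r_1}$, write $\theta'(s)$ for the vector with components $\theta'(s_k)$.

**Lemma 1.** *If $s\in R^{r_1}$ and $\mu=\lambda+\theta'(s)\ge0$, then*

$$\bar\phi((x,\lambda,c),y)\le L(x,y,\mu)+\frac{s^\top\theta'(s)}c .$$

*Proof.* Since $\theta$ lies above its tangent at $s_k$ and $\theta(s_k)\ge0$, we have $\theta(\tau)\ge\theta'(s_k)(\tau-s_k)$. Hence, for $\tau\ge cf^k(x,y)$,

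$$\lambda_k\tau+\theta(\tau)\ge\mu_k\tau-s_k\theta'(s_k)\ge c\mu_kf^k(x,y)-s_k\theta'(s_k).$$

Insert this in (1). □

**Theorem 3.** *Let Assumption 1 hold, and let Condition (B) hold at $x$. Then there is $c^*>0$ such that $\psi(x)=\bar\psi(x,\lambda^*,c)$ for all $c\ge c^*$.*

*Proof.* We omit the fixed argument $x$. The number $\psi=\psi(x)$ is finite. If the claim fails, then by Theorem 1, for each $j=1,2,\dots$ there is $y_j\in Y$ with $\bar\phi((\lambda^*,j),y_j)>\psi$. By Lemma 1,

$$\psi<L\big(y_j,\lambda^*+\theta'(s)\big)+\frac{s^\top\theta'(s)}j\qquad\text{whenever }\lambda^*+\theta'(s)\ge0.\tag{4}$$

*Fixed $s$.* By (T2), every $\mu\ge0$ has the form $\lambda^*+\theta'(s)$, so (4) gives $\liminf_j L(y_j,\mu)\ge\psi$. Taking $\mu=0$, and then $\mu=ae_k$ with $a>0$, we get

$$\liminf_j\phi(y_j)\ge\psi,\qquad \limsup_jf^k(y_j)\le\frac{\sup_Y\phi-\psi}{a}.$$

Letting $a\to+\infty$ shows that $\limsup_j f^k(y_j)\le0$. So $y_j$ eventually lies in the bounded set $S$, and $y_j\to y^*$ along a subsequence. Since $Y$ is closed, $f(y^*)\le0$ and $\phi(y^*)\ge\psi$, we have $y^*\in\hat Y$.

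*Vanishing $s$.* By (4) with $s=0$ and complementarity, $L(y_j,\lambda^*)>\psi=L(y^*,\lambda^*)$. Thus $t_j=\|y_j-y^*\|>0$, and along a further subsequence $(y_j-y^*)/t_j$ tends to a unit vector $d$. Since $\nabla L(y^*,\lambda^*)=0$, Taylor's formula gives

$$\frac{L(y_j,\lambda^*)-\psi}{t_j^2}\ \longrightarrow\ q:=\tfrac12d^\top\nabla^2L(y^*,\lambda^*)d,\qquad\text{so } q\ge0.$$

Fix $k\in I$ and $a\in R$, with $a\ge0$ if $k\notin J$. For large $j$, the vector $s=at_je_k$ is allowed in (4). Dividing by $t_j^2$, we obtain

$$\frac{\theta'(at_j)}{t_j}\Big(\frac{f^k(y_j)}{t_j}-\frac aj\Big)<\frac{L(y_j,\lambda^*)-\psi}{t_j^2}.$$

As $f^k(y^*)=0$, passing to the limit gives

$$a\,\theta''(0)\,\nabla f^k(y^*)^\top d\le q.$$

Letting $a\to+\infty$, and also $a\to-\infty$ when $k\in J$, shows that $d$ satisfies (3). Then $q<0$ by (B)(ii), a contradiction. □

**Remark 1.** The saddle point inequality that [15] imports from [13] is now a consequence. For $y^*\in\hat Y(x)$, $y\in Y$, $\lambda\ge0$ and $c\ge c^*$, taking $u=0$ in (2) and using Theorem 3 gives

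$$\bar\phi((x,\lambda,c),y^*)\ge\psi(x)\ge\bar\phi((x,\lambda^*,c),y).$$

Both inequalities are equalities when $\lambda=\lambda^*$ and $y=y^*$.

**Remark 2.** Assumption 1 is not repeated in the statement of [15, Theorem 3]. Beyond Condition (B), our proof uses from it only that $Y$ is closed, and this cannot be dropped. Take $Y=\{-1\}\cup(0,1]$, $f=y$ and $\phi=2(y+1)^3-(y+1)^2$. Then (B) holds with $\lambda^*=0$ and $\psi=0$, but letting $y\downarrow0$ shows that $\bar\psi\ge1$ for all $\lambda\ge0$ and $c>0$.

## 3. Equivalent problem and first order optimality conditions

We now prove the equivalence. Let $B=B(\hat x,\rho)$ be the open ball with center $\hat x$ and radius $\rho\in(0,+\infty]$, and put $\bar B=\{(x,\lambda,c)\mid x\in B,\ \lambda\ge0,\ c>0\}$. Finite $\rho$ corresponds to local minimizers with a given domain of attraction, and $\rho=+\infty$ to global minimizers.

**Theorem 4.** *Let Assumption 1 hold.*

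*(i) If $\hat x$ minimizes $\psi$ on $B$, and (A) or (B) holds at $\hat x$, then there are $\hat\lambda\ge0$ and $\hat c>0$ such that $(\hat x,\hat\lambda,\hat c)$ minimizes $\bar\psi$ on $\bar B$.*

*(ii) If $(\hat x,\hat\lambda,\hat c)$ minimizes $\bar\psi$ on $\bar B$, and (A) or (B) holds at each point of $B$, then $\hat x$ minimizes $\psi$ on $B$.*

*(iii) If (A) or (B) holds at each point of $R^n$, then the optimal values of $(P)$ and $(P')$ coincide.*

*Proof.* We always have $\bar\psi\ge\psi$ by Theorem 1. By Theorems 2 and 3, an exact pair exists wherever (A) or (B) holds.

(i) Take $(\hat\lambda,\hat c)$ exact at $\hat x$. On $\bar B$,

$$\bar\psi(x,\lambda,c)\ge\psi(x)\ge\psi(\hat x)=\bar\psi(\hat x,\hat\lambda,\hat c).$$

(ii) Given $x\in B$, take $(\lambda,c)$ exact at $x$. Then

$$\psi(x)=\bar\psi(x,\lambda,c)\ge\bar\psi(\hat x,\hat\lambda,\hat c)\ge\psi(\hat x).$$

(iii) Take the infimum over $x$ in $\psi(x)=\min_{\lambda\ge0,\,c>0}\bar\psi(x,\lambda,c)$. □

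It remains to recover the optimality condition of [15, Theorem 6].

**Assumption 2.** *The functions $\phi$, $f$ and $g$ are continuously differentiable, and $Y$ is compact.*

We use Danskin's theorem [2] in the following form. Let $W$ be compact and nonempty, and let $F(z,w)$ and $\nabla_zF(z,w)$ be continuous for $z$ near $\hat z$ and $w\in W$. Put $\Phi(z)=\max_{w\in W}F(z,w)$, and let $W_0$ be the set of maximizers at $\hat z$.

- If $\hat z$ is a local minimizer of $\Phi$, then $0\in\operatorname{conv}\{\nabla_zF(\hat z,w)\mid w\in W_0\}$.
- If $W_0=\{w_0\}$, then $\nabla\Phi(\hat z)$ exists and equals $\nabla_zF(\hat z,w_0)$.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and let $\hat x$ be a local minimizer of (P) at which (A) or (B) holds. Then there are $\hat\lambda\ge0$ and $\hat c>0$ such that, with $\hat{\bar x}=(\hat x,\hat\lambda,\hat c)$,*

$$0\in\operatorname{conv}_{y\in Y}\left\{\begin{pmatrix}\bar\psi(\hat{\bar x})-\bar\phi(\hat{\bar x},y)\\ \nabla_x\bar\phi(\hat{\bar x},y)\\ \nabla_\lambda\bar\phi(\hat{\bar x},y)\\ \nabla_c\bar\phi(\hat{\bar x},y)\end{pmatrix}\right\}.$$

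*It suffices to take the hull over the set $Y_0$ of maximizers of $\bar\phi(\hat{\bar x},\cdot)$ on $Y$, where all these gradients exist.*

*Proof.* Take $(\hat\lambda,\bar c)$ exact at $\hat x$, and any $\hat c>\bar c$. Then $(\hat\lambda,\hat c)$ is also exact. As in Theorem 4(i), $\hat x$ is a local minimizer of $\bar\psi(\cdot,\hat\lambda,\hat c)$.

The function $t\mapsto\min_{\tau\ge t}\{\hat\lambda_k\tau+\theta(\tau)\}$ has the continuous derivative $\max\{0,\hat\lambda_k+\theta'(t)\}$. So Danskin's theorem applies in $x$ and gives

$$0\in\operatorname{conv}\{\nabla_x\bar\phi(\hat{\bar x},y)\mid y\in Y_0\}.$$

We show that the other three entries vanish for $y\in Y_0$. The first does so by definition. If some $u\ne0$ attained the maximum in (2) at $(\hat{\bar x},y)$, then (T3) would give

$$\bar\phi((\hat x,\hat\lambda,\bar c),y)>\bar\phi(\hat{\bar x},y)=\psi(\hat x),$$

contrary to the exactness of $(\hat\lambda,\bar c)$. So $u=0$ is the unique maximizer. By the superlinear growth of $\theta$, the maximizers in (2) stay in a compact set for $(\lambda,c)$ near $(\hat\lambda,\hat c)$. Danskin's theorem, now applied to (2) in the variables $(\lambda,c)$, gives $\nabla_\lambda\bar\phi(\hat{\bar x},y)=0$ and $\nabla_c\bar\phi(\hat{\bar x},y)=0$. □
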